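# The rank of global solutions of $S_2$–$S_p$ minimization over the positive semidefinite cone with banded data

Claude

*Autonomous unpublished manuscript*

**Abstract** The Schatten $p$-quasi norm, $0<p<1$, is added to a semidefinite least squares problem to obtain solutions of low rank. We ask how large the rank of a global solution can be when the $n\times n$ measurement matrices have bandwidth $b$. With the rank or the trace as penalty, there is always a solution of rank at most $b+1$. For the Schatten penalty the answer changes abruptly between $b=1$ and $b=2$. For tridiagonal data, every global solution has rank at most $C\log\frac{2}{1-p}$ with an absolute constant $C$, and no bound holds uniformly in both $n$ and $p$. For $2\le b<n$ and every $p\in(0,1)$, the worst-case rank lies between $\sqrt{2bn/9}$ and $\sqrt{3bn}$. The lower bound holds for all global solutions of a band completion problem that has an exact fit of rank at most $b+1$.

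**Keywords** $S_2$–$S_p$ minimization · Positive semidefinite cone · Global solution · Rank bound · Band matrix

## 1 Introduction

The subject of this paper is the problem

$$\min_{X\in\mathbb S^n}\ \|\mathcal A(X)-B\|_F^2+\nu\|X\|_{S_p}^p\qquad\text{s.t.}\quad X\succeq0,\tag{1.1}$$

where $0<p<1$, $\nu>0$, and the entries of $\mathcal A(X)$ are inner products $\langle A_i,X\rangle$ with given real symmetric matrices $A_i$. On the cone $\mathbb S^n_+$ we have $\|X\|_{S_p}^p=\operatorname{tr}X^p$. Global solutions exist by coercivity. We say that the data have *bandwidth $b$* if $(A_i)_{jk}=0$ for all $i$ whenever $|j-k|>b$. The basic example is the mask $\mathcal A=\mathcal P_b$, which keeps the entries with $|j-k|\le b$ and sets the others to zero.

Schatten penalties on the semidefinite cone are used, for instance, in network localization [10]. There $X$ is a Gram matrix, and banded data arise when each point of a sequence is compared only with its next few neighbours.

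Chen, Xiu and Peng [5] proved that global solutions of (1.1) are fixed points of a thresholding operator. They also bounded the positive eigenvalues from below, extending the vector theory of Chen, Xu and Ye [4]. This limits the rank in terms of $\nu$, $\|\mathcal A\|$ and $\|B\|_F$. They further expressed the expectation [5, Remark 3.1] that the $S_p$ penalty gives lower rank than the trace.

Two kinds of rank bounds are independent of the magnitude of the data. The counting argument of Barvinok [1] and Pataki [14] applies to (1.1) and gives rank $O(\sqrt{bn})$ for $b\ge1$. Sparsity gives much more when the penalty is linear. The band of a positive semidefinite matrix always has a positive semidefinite completion of rank at most $b+1$ (Dancis [7]). Hence both the trace-penalized and the rank-penalized problem have a solution of rank at most $b+1$. Laurent and Varvitsiotis [11] and Tang and Toh [15] obtained such bounds for more general patterns in terms of treewidth, and Miller et al. [13] used chordal completion to decompose rank minimization. McRae [12] bounded the solution rank for the nuclear norm under a restricted isometry assumption. As far as we know, it has not been asked whether bandwidth controls the rank in (1.1).

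We determine the worst-case rank, up to constant factors, for each fixed $p$.

- For $b=0$ every global solution has rank at most one. For $b=1$ every global solution has rank at most $C\log\frac2{1-p}$, whatever $n$, $B$ and $\nu$ are (Theorem 3.1).
- For $b=1$ some dependence on $p$ is necessary: rank $1+\lfloor\log_2n\rfloor$ can be forced when $p$ is close enough to $1$, depending on $n$ (Theorem 3.2).
- For $2\le b<n$ the worst-case rank has order $\sqrt{bn}$, with constants independent of $p$ (Theorem 3.5).

Thus on pentadiagonal data all global solutions of (1.1) can have rank of order $\sqrt n$, while the trace model has a solution of rank at most three.

Section 2 contains optimality conditions and an estimate for a differential equation in one variable. The rank bounds are proved in Sect. 3, and Sect. 4 lists what remains open.

## 2 Some lemmas

We use two standard facts on $\mathbb S^n_+$. The function $\operatorname{tr}X^p$ is strictly concave [3, Theorem 2.10], and $\operatorname{tr}(X+Y)^p\le\operatorname{tr}X^p+\operatorname{tr}Y^p$ (Rotfel'd's inequality [2, Theorem IV.2.14]). Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are listed with multiplicity, and $|\cdot|$ is the Euclidean norm.

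For $X_0\succeq0$, the minimizers of $\operatorname{tr}X^p$ on the compact set $\{X\succeq0:\mathcal P_b(X)=\mathcal P_b(X_0)\}$ are called the *minimal $b$-completions* of $X_0$. We say that *rank $r$ can be forced* for $(n,b,p)$ if, for every $\nu>0$, there is $B\in\mathcal P_b(\mathbb S^n_+)$ such that all global solutions of (1.1) with $\mathcal A=\mathcal P_b$ have rank at least $r$.

**Lemma 2.1**

(i) *If the data have bandwidth $b$, every global solution of (1.1) is a minimal $b$-completion of itself.*

(ii) *If all minimal $b$-completions of some $X_0\in\mathbb S^n_+$ have rank at least $r$, then rank $r$ can be forced for $(n',b,p)$ for every $n'\ge n$.*

*Proof* Part (i) holds because $\mathcal A(X)$ depends only on $\mathcal P_b(X)$.

For (ii), pad $X_0$ with zeros and replace it by one of its minimal completions. Take $B=\sigma\mathcal P_b(X_0)$ and let $\sigma Y$ be a global solution. Comparison with $\sigma X_0$ gives

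$$\|\mathcal P_b(Y-X_0)\|_F^2+\nu\sigma^{p-2}\operatorname{tr}Y^p\le\nu\sigma^{p-2}\operatorname{tr}X_0^p .$$

As $\sigma\to\infty$, the matrices $Y$ stay bounded and all their cluster points are minimal completions of $X_0$. Since the rank is lower semicontinuous, any sufficiently large $\sigma$ works. □

We now pass to Gram vectors. For $V=[v_1,\dots,v_n]$ put

$$X=V^TV,\qquad S=VV^T=\sum_jv_jv_j^T .$$

These matrices have the same positive eigenvalues.

A *triangular system* prescribes, for each $j$, the length $|v_j|>0$ and the inner products of $v_j$ with a finite list $U_j$ of fixed linear combinations of $v_1,\dots,v_{j-1}$. These conditions are linear equations in $X$. Let $\mathcal L\subset\mathbb S^n$ be the span of their coefficient matrices. A solution $V$, in any dimension, is a *realization*. It is *minimal* if it minimizes $\operatorname{tr}S^p$ among all realizations. It is *regular* if, for every $j$, the list $U_j$ together with $v_j$ is linearly independent.

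The next lemma combines the linearization used in reweighted trace methods [8] with the second-order stress test of rigidity theory [6].

**Lemma 2.2** *Let $V\in\mathbb R^{r\times n}$ be a minimal realization of rank $r$, and let $W=S^{p-1}$. Then $V$ minimizes $\operatorname{tr}(\tilde V^TW\tilde V)$ over all realizations $\tilde V\in\mathbb R^{r\times n}$. If $V$ is regular, then also:*

(i) *The map $\Theta\mapsto X\Theta$ is injective on $\mathcal L$.*

(ii) *There is $\Omega\in\mathcal L$ with $WV=V\Omega$. Hence $X^p=X\Omega$, and $\lambda_1(X)^{p-1},\dots,\lambda_r(X)^{p-1}$ are eigenvalues of $\Omega$, counted with multiplicity.*

(iii) *$\operatorname{tr}(D^TWD)\ge\operatorname{tr}(D\Omega D^T)$ whenever $V^TD+D^TV$ is orthogonal to $\mathcal L$.*

*Proof* For $\tilde S=\tilde V\tilde V^T$, minimality and concavity give

$$\operatorname{tr}S^p\le\operatorname{tr}\tilde S^p\le\operatorname{tr}S^p+p\langle W,\tilde S-S\rangle .$$

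This is the first assertion.

Let $V$ be regular and let $\Theta$ be a linear combination of the coefficient matrices with $X\Theta=0$, or equivalently $V\Theta=0$. The last column of $V\Theta$ is a combination of $v_n$ and $U_n$, so the coefficients belonging to $v_n$ vanish. Continuing with $v_{n-1},\dots,v_1$, all coefficients vanish. This proves (i) and the linear independence of the constraint gradients.

The first- and second-order Lagrange conditions for the quadratic problem are now $WV=V\Omega$ and (iii). Finally, $V^TWV=X^p$, and in an eigenbasis of $S$ the rows of $V$ are orthogonal eigenvectors of $\Omega$. □

For tridiagonal data, $WV=V\Omega$ will become the equation of a string carrying point masses, as in the classical theory of Jacobi matrices [9]. In the rest of this section $\mu$ is a positive measure on $\mathbb R$ with finite support. An equation $a''=-\Lambda a\,\mu$ means that $a$ is continuous and piecewise linear, and that $a'$ jumps by $-\mu(\{s\})\Lambda a(s)$ at each $s$. The letter $C$ denotes absolute constants, which may change from line to line. In particular they do not depend on the number of atoms or on the dimension $m$.

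**Lemma 2.3** *There are absolute constants $d\in\mathbb N$ and $\varepsilon_0>0$ with the following property. Let $\mu([0,3])\le192$, let $E$ be an $m\times m$ matrix with $\|E\|\le\varepsilon\le\varepsilon_0$, and let $\rho:\mathbb R\to\mathbb R$ and $a:\mathbb R\to\mathbb R^m$ satisfy*

$$\rho''=-\rho\,\mu,\qquad \rho(0)^2+\rho'(0+)^2=1,\qquad a''=-(I+E)a\,\mu .$$

*Put $\tau=\rho a'-\rho'a$. Then there is a subspace $Y\subset\mathbb R^m$ of codimension at most $d$ such that, for every $\eta\in Y$,*

$$|\langle\eta,\tau\rangle|\le C\varepsilon\rho^2|\eta|\,|\tau|\quad\text{a.e. on }[0,3],\tag{2.1}$$

*and $\langle\eta,a\rangle$ vanishes near $0$ and near every zero of $\rho$ in $[0,3]$.*

*Proof* The transfer matrices of $g''=-g\mu$ are products of factors

$$\begin{pmatrix}1&\Delta s\\0&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&0\\-\mu(\{s\})&1\end{pmatrix}.$$

Within $[0,3]$ they have determinant one and norm at most $e^{195}$. Therefore

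$$C^{-1}\le|\rho|+|\rho'|\le C\quad\text{on }[0,3].\tag{2.2}$$

There is also a second solution $\psi$ with $\rho\psi'-\rho'\psi=1$ and $|\psi|+|\psi'|\le C$ on $[0,3]$.

The function $|\rho|$ is concave between zeros. Suppose two consecutive zeros in $[0,3]$ are at distance $\ell$, and let $H$ be the maximum of $|\rho|$ between them. The slope of $|\rho|$ then drops by at least $2H/\ell$ and by at most $192H$, so $\ell\ge1/96$. Thus $\rho$ has at most $C$ zeros in $[0,3]$, and the last assertion of the lemma costs at most $C$ linear conditions on $\eta$.

Moreover, $[0,3]$ is a union of at most $C$ intervals on which $|\rho|$ is concave and monotone. It suffices to obtain (2.1) on one such interval $[s_0,s_1]$ at the cost of eight linear conditions. After a reflection we may assume that $|\rho|$ is nondecreasing there. Concavity gives $|\rho(s)|\ge(s-s_0)|\rho'(s)|$. With (2.2) and $s-s_0\le3$, this yields

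$$s-s_0\le C|\rho(s)|.\tag{2.3}$$

Below, $s$ is an interior point that is not an atom.

*Expansion from the endpoint.* By variation of constants, $a=\rho P+\psi Q+E\,\mathcal Va$, where $P$ and $Q=\tau(s_0+)$ are constant vectors and

$$(\mathcal Vg)(s)=\int_{(s_0,s)}\big(\rho(s)\psi(t)-\psi(s)\rho(t)\big)g(t)\,d\mu(t).$$

The kernel is at most $C(s-t)\le C|\rho(s)|$ in absolute value. As $|\rho|$ is nondecreasing,

$$|\mathcal V^i\rho|\le(C|\rho|)^i|\rho|,\qquad|\mathcal V^i\psi|\le C(C|\rho|)^i .$$

For small $\varepsilon_0$ we thus have $a=\sum_{i\ge0}E^i\big((\mathcal V^i\rho)P+(\mathcal V^i\psi)Q\big)$. Insert this into $\tau'=-\rho Ea\,\mu$ and integrate. With $M(s)=\int_{(s_0,s)}\rho^2d\mu$ and $R=-EP$, the result is

$$\tau=Q+MR+\sum_{i\ge1}E^i(f_iQ+g_iMR),\qquad|f_i|,|g_i|\le(C|\rho|)^i,\tag{2.4}$$

for scalar functions $f_i,g_i$. Put $N=|Q|+|M||R|$. Then

$$|\tau-Q-MR|\le C\varepsilon N,\qquad |\langle\eta,\tau\rangle|\le C\varepsilon^2\rho^2|\eta|N\ \text{ if }\eta\perp Q,R,EQ,ER.\tag{2.5}$$

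Let $J$ be the interval on which $|Q|/2<M|R|<2|Q|$. Outside $J$ we have $|Q+MR|\ge N/3$. Hence $N\le4|\tau|$ there for small $\varepsilon_0$, and (2.1) follows.

*Expansion inside $J$.* Suppose $J$ has positive length, and put $\rho_0=\inf_J|\rho|$. For $s,t\in J$ we have $0<M(t)\le4M(s)\le C\rho(s)^2$. Together with (2.3), this gives

$$\rho_0>0,\qquad\sup_JM\le C\rho_0^2,\qquad\int_J\rho^{-2}ds\le C/\rho_0.\tag{2.6}$$

The function $\tau$ is piecewise constant. Choose a non-atom $s_*\in J$ at which $|\tau|$ is smallest. For $u=a/\rho$ we have $u'=\tau/\rho^2$ and $d\tau=-Eu\,dM$. Hence, on $J$,

$$\tau=Q_*+M_*R_*+E\,\mathcal K\tau,\qquad(\mathcal Kg)(s)=-\int_{s_*}^s\Big(\int_{s_*}^t g\rho^{-2}\Big)dM(t),$$

where $Q_*=\tau(s_*)$, $R_*=-Eu(s_*)$ and $M_*=M-M(s_*)$.

By (2.6), $|\mathcal Kg(s)|$ is at most $C\rho_0$ times the supremum of $|g|$ between $s_*$ and $s$. Also, $|M_*|$ does not decrease as one moves away from $s_*$. Iteration therefore gives (2.4) and (2.5) on $J$ with $Q_*,R_*,M_*$ and $N_*=|Q_*|+|M_*||R_*|$. By the choice of $s_*$,

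$$N_*\le2|Q_*|+|Q_*+M_*R_*|\le3|\tau|+C\varepsilon N_* .$$

So $N_*\le4|\tau|$ for small $\varepsilon_0$, and four more conditions on $\eta$ give (2.1) on $J$. □

The factor $\rho^2$ in (2.1) allows the following construction to pass through the zeros of $\rho$.

**Proposition 2.4** *There are absolute constants $m\in\mathbb N$ and $\varepsilon\in(0,1)$ with the following property. Let $\mu\ne0$, let $\Lambda$ be an $m\times m$ diagonal matrix with diagonal entries in $[1,1+\varepsilon]$, and let $a''=-\Lambda a\,\mu$. Then there is a three-dimensional space of compactly supported Lipschitz maps $y:\mathbb R\to\mathbb R^m$ whose nonzero members satisfy*

$$\langle y,a\rangle=0,\qquad\langle y',a'\rangle=0\ \text{ a.e.},\qquad\int|y'|^2ds<\int|y|^2d\mu.\tag{2.7}$$

*Proof* Take $m=2d+3$. Let $\ell$ be the smallest number of the form $2^i$, $i\in\mathbb Z$, for which some closed interval of length $\ell$ has mass at least $8/\ell$. Closed intervals of length $\ell/2$ then have mass below $16/\ell$. The statement is invariant under translations, and under dividing lengths by $\ell$ while multiplying masses by $\ell$. So we may assume

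$$\mu([1,2])\ge8,\qquad\mu([0,3])\le96 .$$

Let $\chi(s)=\max\{0,\min\{s,1,3-s\}\}$. If $a=0$, the maps $\chi\eta$ with $\eta\in\mathbb R^m$ will do.

Otherwise, renumber the coordinates and scale $a$ so that $a_k(0)^2+a_k'(0+)^2$ has maximum $1$, attained at $k=1$. The transfer matrix bound gives $|a|+|a'|\le C\sqrt m$ on $[0,3]$. Apply Lemma 2.3 to $\rho=a_1$, the measure $\Lambda_{11}\mu$ and $E=\Lambda/\Lambda_{11}-I$.

Let $\Pi(s)$ be the orthogonal projection onto $\mathbb R\tau(s)$. For $\eta,\zeta\in Y$ define, on $[0,3]$,

$$z=\chi\eta+\frac s3\zeta,\qquad \xi(s)=-\int_0^s\frac{\Pi(\rho z'-\rho'z)}{\rho^2},\qquad w=z+\rho\xi,\qquad y=w-\frac{\langle w,a\rangle}{\rho}e_1 .$$

Since $\rho z'-\rho'z\in Y$, (2.1) gives $|\xi'|\le C\varepsilon(|\eta|+|\zeta|)$. The function $\langle\eta,a\rangle/\rho$ vanishes near $0$ and near the zeros of $\rho$. Its derivative $\langle\eta,\tau\rangle/\rho^2$ is bounded by $C\varepsilon\sqrt m|\eta|$. The same holds for $\zeta$. Thus $y$ is Lipschitz, depends linearly on $(\eta,\zeta)$, vanishes at $0$, and satisfies

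$$|y-z|+|y'-z'|\le C\varepsilon\sqrt m\,(|\eta|+|\zeta|).\tag{2.8}$$

Clearly $\langle y,a\rangle=0$. Using $(a/\rho)'=\tau/\rho^2$, we also get

$$\rho^2\langle y',a'\rangle=\langle\rho w'-\rho'w,\tau\rangle=\langle(I-\Pi)(\rho z'-\rho'z),\tau\rangle=0 .$$

The pairs $(\eta,\zeta)$ with $y(3)=0$ form a space of dimension at least $2(m-d)-m=3$. For these pairs, extend $y$ by zero. Evaluating (2.8) at $s=3$ gives $|\zeta|\le C\varepsilon\sqrt m(|\eta|+|\zeta|)$. If $\varepsilon$ is small enough, a nonzero pair therefore has $\eta\ne0$ and

$$|y-\chi\eta|+|y'-\chi'\eta|\le|\eta|/10 .$$

Consequently $\int|y'|^2ds<3|\eta|^2$, whereas $\int|y|^2d\mu\ge8(0.9)^2|\eta|^2$. □

## 3 Main results

We first treat $b\le1$, where the rank is bounded independently of the dimension. We then construct solutions of large rank for $b\ge2$.

**Theorem 3.1** *Let $X^*$ be a global solution of (1.1) with data of bandwidth $b$. If $b=0$, then $\operatorname{rank}X^*\le1$. If $b=1$, then*

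$$\operatorname{rank}X^*\le C\log\frac2{1-p},$$

*where $C$ is an absolute constant.*

*Proof* By Lemma 2.1, $X^*$ is a minimal $b$-completion of itself. We have $\operatorname{tr}X^p\ge(\operatorname{tr}X)^p$, with equality exactly when $\operatorname{rank}X\le1$. Every nonnegative diagonal has a completion of rank at most one. This settles $b=0$.

Let $b=1$ and $r=\operatorname{rank}X^*\ge3$, and write $\lambda_k=\lambda_k(X^*)$.

*Step 1: a gap at the bottom of the spectrum.* Write $X^*=X_1+X_2$, where $X_2$ is the spectral part belonging to $\lambda_{r-2},\lambda_{r-1},\lambda_r$. Put $\sigma=\operatorname{tr}X_2$. Any sequence of vectors can be redrawn in a plane with the same lengths and consecutive inner products. So some $X_2'\succeq0$ of rank at most two has the same tridiagonal part as $X_2$. Comparing $X^*$ with $X_1+X_2'$ and using subadditivity, we obtain

$$\sigma\lambda_{r-2}^{p-1}\le\operatorname{tr}X_2^p\le\operatorname{tr}(X_2')^p\le\sigma(\sigma/2)^{p-1}.$$

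Hence $\lambda_{r-2}\ge\sigma/2$, and in particular

$$\lambda_{r-2}\ge2\lambda_r.\tag{3.1}$$

*Step 2: multipliers.* Write $X^*=V^TV$ with $V\in\mathbb R^{r\times n}$ and $S=\operatorname{Diag}(\lambda_1,\dots,\lambda_r)$. Delete zero columns. Whenever $v_{j+1}=tv_j$, replace these two columns by $\sqrt{1+t^2}\,v_j$.

Both operations preserve $S$. They also preserve minimality, because a competitor for the shorter sequence can be expanded to a competitor for the longer one with the same $S$. We arrive at a regular minimal realization of a triangular system with $U_j=\{v_{j-1}\}$. Lemma 2.2 gives a symmetric tridiagonal $\Omega$ with

$$WV=V\Omega,\qquad W=\operatorname{Diag}(w_1,\dots,w_r),\quad w_k=\lambda_k^{p-1}.$$

Let $\omega\ge w_r$ be the largest eigenvalue of $\Omega$.

*Step 3: the numbers $\omega-w_k$ do not cluster.* Take $m,\varepsilon$ from Proposition 2.4. Suppose that for some $\theta>0$ there are $m$ indices $k$ with

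$$\theta\le\omega-w_k\le(1+\varepsilon)\theta .$$

Let $\hat v_j\in\mathbb R^m$ consist of these coordinates of $v_j$, and let $\Lambda=\operatorname{Diag}((\omega-w_k)/\theta)$ over these indices.

Choose an irreducible diagonal block of $\Omega$, with indices $j_0\le j\le j_1$, that has the eigenvalue $\omega$. Let $x$ be a corresponding eigenvector of the block. The Perron–Frobenius theorem, applied after a change of signs and a shift of the diagonal, shows that all $x_j$ are nonzero and

$$c_j:=\Omega_{j,j+1}x_jx_{j+1}>0\qquad(j_0\le j<j_1).$$

Put $c_{j_0-1}=c_{j_1}=0$. For every vector $g$ on the block, the equation $\Omega x=\omega x$ gives

$$x_j\big[(\omega I-\Omega)(x\circ g)\big]_j=c_{j-1}(g_j-g_{j-1})-c_j(g_{j+1}-g_j),\tag{3.2}$$

where $\circ$ is the entrywise product.

Choose points $s_j$ with $s_{j+1}-s_j=1/c_j$, and let $\mu$ have mass $\theta x_j^2$ at $s_j$. Let $a$ interpolate the values $a(s_j)=\hat v_j/x_j$ linearly and be constant beyond the two ends. By (3.2) and $WV=V\Omega$, we have $a''=-\Lambda a\,\mu$.

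For $y$ in the space given by Proposition 2.4, define the columns of $D\in\mathbb R^{r\times n}$ by $d_j=x_jy(s_j)$ in the chosen $m$ coordinates, for $j_0\le j\le j_1$. All other entries of $D$ are zero. Then $\langle d_j,v_j\rangle=0$ for every $j$. For $j_0\le j<j_1$,

$$\langle d_j,v_{j+1}\rangle+\langle d_{j+1},v_j\rangle=-x_jx_{j+1}\big\langle y(s_{j+1})-y(s_j),\,a(s_{j+1})-a(s_j)\big\rangle=0,$$

because $a'$ is constant on $(s_j,s_{j+1})$ and $\langle y',a'\rangle=0$.

The two ends of the block impose at most two further linear conditions, $\langle d_{j_0},v_{j_0-1}\rangle=\langle d_{j_1},v_{j_1+1}\rangle=0$. Some $y\ne0$ satisfies them. For this $y$, Lemma 2.2(iii), (3.2) and the Cauchy–Schwarz inequality give

$$\begin{aligned}0&\le\operatorname{tr}(D^TWD)-\operatorname{tr}(D\Omega D^T)\\&=\sum_jc_j|y(s_{j+1})-y(s_j)|^2-\int\langle\Lambda y,y\rangle\,d\mu\le\int|y'|^2ds-\int|y|^2d\mu .\end{aligned}$$

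This contradicts (2.7).

*Step 4: counting.* By (3.1), $w_k\le2^{p-1}\omega$ for $k\le r-2$. Since $1-2^{p-1}\ge(1-p)/2$, the corresponding $r-2$ numbers $\omega-w_k$ lie in $[\frac{1-p}2\omega,\omega]$. Step 3 now yields

$$r-2\le(m-1)\left\lceil\frac{\log(2/(1-p))}{\log(1+\varepsilon)}\right\rceil.\qquad\square$$

*Remark 3.1* The bound for $b=1$ cannot be replaced by $b+1=2$ for any $p$. Let $X_0=\operatorname{Diag}(t,1,1,t)$. In a $1$-completion of $X_0$, consecutive Gram vectors are orthogonal. A completion of rank two therefore has $v_1\parallel v_3$ and $v_2\parallel v_4$, and costs $2(t+1)^p$. Taking $v_1=v_4$ instead gives rank three and cost $(2t)^p+2$, which is smaller for large $t$. For $p=1/2$ and $t=16$, the two costs are about $8.246$ and $7.657$. Thus rank three can be forced whenever $n\ge4$.

As $p$ approaches $1$, arbitrarily large ranks occur.

**Theorem 3.2** *For every $n$ there is $p_0<1$ such that rank $1+\lfloor\log_2n\rfloor$ can be forced for $(n,1,p)$ whenever $p_0<p<1$.*

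*Proof* Put $\varphi(t)=-t\log t$ and $\Phi(S)=\operatorname{tr}\varphi(S)$. As $p\uparrow1$, $(t^p-t)/(1-p)\to\varphi(t)$ uniformly on bounded subsets of $[0,\infty)$. The trace is constant on a set of completions, so minimal completions cluster at minimizers of $\Phi$. By Lemma 2.1, it suffices to find for each $k$ a sequence of $2^{k-1}$ vectors whose $\Phi$-minimizing $1$-completions all have rank at least $k$.

For $k=1$ take one nonzero vector. Suppose $v_1,\dots,v_n$ work for $k$. We may assume that they minimize $\Phi$. Let $e$ be a unit vector orthogonal to all of them, and consider

$$Ke+v_1,\ Ke-v_1,\ \dots,\ Ke+v_n,\ Ke-v_n\tag{3.3}$$

as $K\to\infty$. With $L=2nK^2$ and $S=\sum v_jv_j^T$, this sequence has value $\varphi(L)+\Phi(2S)$.

Write the Gram vectors of a $\Phi$-minimizing completion of (3.3) as $z_j\pm u_j\in\mathbb R^{2n}$. The constraints give

$$|z_j|=K,\quad|u_j|=|v_j|,\quad z_j\perp u_j,\quad|z_{j+1}-z_j+u_j+u_{j+1}|=|v_j+v_{j+1}|.\tag{3.4}$$

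Let $\bar z$ be the mean of the $z_j$, and put $h_j=z_j-\bar z$ and $\alpha=2\sum|h_j|^2$. By (3.4) the $h_j$ are bounded. The sum of the outer products of the Gram vectors is

$$S'=2n\bar z\bar z^T+R,\qquad R=2\sum_j(h_jh_j^T+u_ju_j^T),\qquad2n|\bar z|^2=L-\alpha .$$

Both $\langle u_j,\bar z\rangle=-\langle u_j,h_j\rangle$ and $2\langle h_j,\bar z\rangle=K^2-|\bar z|^2-|h_j|^2$ are bounded. Hence $R\bar z/|\bar z|=O(1/K)$. By Weyl's inequality, up to errors $O(1/K)$, the spectrum of $S'$ is that of $R$ with one zero replaced by $L-\alpha$. Therefore

$$\varphi(L)+\Phi(2S)\ge\Phi(S')=\varphi(L)+\alpha(1+\log L)+\Phi(R)+o(1).$$

It follows that $\alpha\to0$ and $\limsup\Phi(R)\le\Phi(2S)$.

By (3.4), every cluster point of $(u_j)$ has the same tridiagonal Gram entries as $(v_j)$. Since $\Phi(2S)=2\Phi(S)-2\log2\cdot\operatorname{tr}S$, this cluster point minimizes $\Phi$, and so has rank at least $k$. For large $K$, the matrix $S'$ thus has at least $k$ positive eigenvalues besides the one near $L$. □

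For $b\ge2$ we add vectors one at a time, each much shorter than its predecessors. A chain of such vectors will span the whole current space. A vector prescribed to be orthogonal to the chain must then open a new dimension.

**Definition 3.3** A triangular system is *$k$-good* if it has a realization and all its minimal realizations are regular and of rank $k$. For such a system, a list of fixed linear combinations of the vectors is a *basis* if it is a basis of their span in every minimal realization. A fixed linear combination $o$ is *cyclic* if $o,So,\dots,S^{k-1}o$ are linearly independent in every minimal realization.

Equivalently, $o$ is cyclic if the positive eigenvalues of $S$ are always simple and $o$ is orthogonal to none of their eigenvectors.

**Lemma 3.4** *Consider a $k$-good system with a cyclic combination $o$. Append a vector $\sqrt\delta\,c$ with $|c|=1$, in one of the following two ways.*

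(i) *Let $u_1,\dots,u_k$ be a basis, and prescribe $c\perp u_1,\dots,u_k$. For all small $\delta>0$, the new system is $(k+1)$-good, $u_1,\dots,u_k,c$ is a basis, and $o+c$ is cyclic.*

(ii) *Suppose $k\ge2$ and $|o|=1$ in every realization, and prescribe $\langle c,o\rangle=\kappa$. If $\kappa<1$ is close enough to $1$, then for all small $\delta>0$ the new system is $k$-good and $c$ is cyclic.*

*Proof* Let the old system have $n$ vectors. We place all realizations in $\mathbb R^{n+1}$ and extend $W=S^{p-1}$ by zero on $\ker S$.

In case (ii), put $u_1=o$. As $k\ge2$, the vector $o$ is not an eigenvector of $S$ in any old minimal realization. By compactness we can choose $\kappa\in(0,1)$ larger than $\langle e,o\rangle$ for all unit eigenvectors $e$ in all these realizations.

Take any sequence $\delta\to0$ and minimal realizations $V=[V_0,\sqrt\delta c]$ of the new systems. It suffices to prove the assertions along a subsequence, so assume $(V_0,c)\to(\bar V,\bar c)$. Bars will denote limits. Every old minimal realization can be extended, so $\bar V$ is minimal for the old system. The vectors $\bar u_i$ together with $\bar c$ are linearly independent. Hence $V$ is eventually regular, and Lemma 2.2 supplies $\Omega$.

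Write $u_i=V_0\alpha_i$ with fixed $\alpha_i\in\mathbb R^n$, and

$$\Omega=\begin{pmatrix}\Omega_0&\sqrt\delta\sum\beta_i\alpha_i\\ \sqrt\delta\sum\beta_i\alpha_i^T&\gamma\end{pmatrix},$$

where $\Omega_0$ belongs to the space $\mathcal L$ of the old system. The last column of $WV=V\Omega$ reads

$$Wc=\gamma c+\sum\beta_iu_i.\tag{3.5}$$

Put $\theta=c^TWc$. Since $V^TWV=X^p$ is bounded, so are $\delta\theta$ and $u_i^TWu_i$. In particular $u_i^TWc=O(\sqrt\theta)$. Taking inner products of (3.5) with $c$ and the $u_i$ gives

$$|\gamma|+\sum|\beta_i|=O(1+\theta).\tag{3.6}$$

The upper left block of $X\Omega=X^p$ now shows that $V_0^TV_0\Omega_0=O(1+\delta\theta)=O(1)$. By Lemma 2.2(i), applied to $\bar V$, the matrices $\Omega_0$ are bounded.

By Cauchy interlacing, the second largest eigenvalue of $\Omega$ is bounded above. On the other hand, each positive $\lambda_i(S)$ with $i>k$ tends to zero and contributes the eigenvalue $\lambda_i(S)^{p-1}\to\infty$ to $\Omega$. Thus eventually $\operatorname{rank}V\le k+1$.

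In case (i), the vectors $u_1,\dots,u_k,c$ are independent, so the rank is $k+1$. The limit $\bar c$ lies in $\ker\bar S$. Hence $\bar o+\bar c$ has nonzero components in $k+1$ distinct eigenspaces of $\bar S$. The vectors $\bar S^i(\bar o+\bar c)$, $0\le i\le k$, are therefore independent, and this persists near the limit.

In case (ii), the span of the top $k$ eigenvectors of $S$ converges to the range of $\bar S$, which contains $\bar o$. As $k\ge2$ and $\kappa<1$, this span eventually contains a unit vector $c'$ with $\langle c',o\rangle=\kappa$. The first assertion of Lemma 2.2 gives $\theta\le c'^TWc'=O(1)$. By (3.6), all of $\Omega$ is bounded, so eventually $\operatorname{rank}V=k$.

It follows that $W\to\bar W$ and that $\bar c$ lies in the range of $\bar S$. Along a further subsequence, (3.5) becomes

$$\bar W\bar c=\bar\gamma\bar c+\bar\beta\bar o .$$

By the choice of $\kappa$, $\bar c$ is not an eigenvector, so $\bar\beta\ne0$. Any eigenvector orthogonal to $\bar c$ is then orthogonal to $\bar o$. Since $o$ is cyclic, the vectors $\bar c,\bar S\bar c,\dots,\bar S^{k-1}\bar c$ are independent. Again this persists near the limit. □

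**Theorem 3.5** *Let $0<p<1$ and $2\le b<n$.*

(i) *If the data have bandwidth $b$, every global solution of (1.1) has rank at most $\sqrt{3bn}$.*

(ii) *Let $q=\lfloor b/2\rfloor$, and let $h$ be the largest integer with $qh(h-1)\le n$. Then rank $hq$ can be forced for $(n,b,p)$, and $hq\ge\sqrt{2bn/9}$.*

*Proof* Part (i) is the argument of [1,14]. Let $X^*=V^TV$ with $V\in\mathbb R^{r\times n}$ of rank $r$. If $r(r+1)/2>(b+1)n$, some nonzero $Z\in\mathbb S^r$ satisfies $\mathcal P_b(V^TZV)=0$. For small $t\neq0$, both $V^T(I\pm tZ)V$ are completions of $X^*$. By strict concavity one of them has a smaller penalty, which is impossible. Hence $r^2\le2(b+1)n\le3bn$.

For (ii), note that $h\ge2$, because $2q<n$.

*The system.* Start with $2q$ mutually orthogonal vectors of distinct positive lengths. This system is $2q$-good, and the normalized sum of its vectors is cyclic.

For $i=2,\dots,h-1$, stage $i$ starts from a $k$-good system with $k=iq$ and a cyclic combination of unit length. Apply Lemma 3.4(ii) $k$ times. The first application uses the given cyclic combination, and each later one uses the unit vector just appended. Call the appended vectors $y_1,\dots,y_k$. The resulting system is $k$-good, and $y_k$ is cyclic.

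For $j\ge2$, the vector $y_j$ shares constraints only with its neighbours in this chain. So in every minimal realization, $WV=V\Omega$ gives

$$Wy_k\in\operatorname{span}(y_{k-1},y_k),\qquad Wy_j\in\operatorname{span}(y_{j-1},y_j,y_{j+1})\quad(2\le j<k).$$

As in the Lanczos process, $W^ly_k\in\operatorname{span}(y_{k-l},\dots,y_k)$ for $0\le l<k$. Since $y_k$ is cyclic, these $k$ vectors $W^ly_k$ are independent. Hence $y_1,\dots,y_k$ is a basis.

Now apply Lemma 3.4(i) $q$ times. This appends vectors $z_1,\dots,z_q$ that are orthogonal to the chain and to one another. The system becomes $(k+q)$-good, and

$$\frac1{\sqrt{q+1}}\left(\frac{y_k}{|y_k|}+\sum_{l=1}^q\frac{z_l}{|z_l|}\right)$$

is cyclic and has unit length in every realization. This completes stage $i$. The final system is $hq$-good.

*The ordering.* List the $2q$ initial vectors first, and then the stages in order. In stage $i$, cut the chain into $i$ consecutive groups of $q$ vectors. After each group insert the block

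$$z_1/\sqrt i,\ \dots,\ z_q/\sqrt i .$$

Replacing each $z_l$ by these $i$ copies does not change $S$. All constraints can now be written with Gram entries at distance at most $2q$ from the diagonal:

- Successive copies of $z_l$ are $2q$ places apart. Their equality says that their squared distance is zero, which is linear in $X$.
- The lengths of the $z_l$, their mutual orthogonality, and their orthogonality to a group of the chain are imposed on the block following that group.
- Neighbours in a chain are $1$ or $q+1$ places apart.
- The cyclic combination used by the first vector of a stage involves only the preceding $2q$ places.

The list has $2q+\sum_{i=2}^{h-1}2iq=qh(h-1)\le n$ entries. Let $X_0$ be its Gram matrix for a minimal realization. Every $b$-completion of $X_0$ satisfies the constraints above, and so defines a realization with the same $S$. Every minimal $b$-completion therefore defines a minimal realization and has rank $hq$. Lemma 2.1(ii) applies.

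Finally, $n<qh(h+1)\le\frac32qh^2$ and $q\ge b/3$. Hence $(hq)^2>\frac23qn\ge\frac29bn$. □

*Remark 3.2* For $b=2$ and $n=h(h-1)$ with $h\geq 3$, all global solutions of the constructed instance have rank at least $h>\sqrt n$. The observation $B$ is nevertheless the band of a positive semidefinite matrix of rank at most three [7]. The trace model for the same data has a solution of rank at most three for every $\nu$. The expectation in [5, Remark 3.1] thus fails by an unbounded factor for every fixed $p\in(0,1)$.

## 4 Concluding remarks

For fixed $p\in(0,1)$ and fixed bandwidth $b$, the rank of global solutions of (1.1) is bounded independently of $n$ if and only if $b\le1$. For $2\le b<n$, the Barvinok–Pataki bound has the correct order. The upper bounds use only that the loss depends on the band of $X$. They therefore hold for any such loss, and for data that become banded after a common orthogonal change of basis.

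We have not found the exact worst-case rank for tridiagonal data. The constant in Theorem 3.1 is very large, and Theorem 3.2 does not show that $\log\frac2{1-p}$ is the true order in $p$. The examples in Theorem 3.5 use diagonal entries of very different sizes. It would be interesting to know whether rank of order $\sqrt{bn}$ can be forced for correlation matrices.
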